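# How Much Can an Arbitrary Predictor Shrink a Finite Sample Confidence Region?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for a $d$-dimensional linear model that use $n$ test points and an arbitrary predictor, and that must be valid whenever the noise has conditional median zero. Without a predictor, the optimal radius is of order $\sqrt{d/n}$. For sub-Gaussian inputs and a regular noise density, we show that a predictor of error $\Delta$ gives an optimal radius of exact order $\min\{\sqrt{d/n},\ \Delta+d^{1/4}/\sqrt n+d/n\}$. One region, the feasible set of a mixed-integer program, attains it without knowing $\Delta$. In general the gain almost disappears. We construct a distribution on which every valid region has radius at least of order $\sqrt{d/(n\log d)}$, measured in probability mass, for all $n\ge d$. This holds even if the predictor is exact and the law of the inputs is known.

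## 1 Introduction

Confidence regions for linear models can be made valid in finite samples under the sole assumption that the noise has median zero. Guille-Escuret and Ndiaye (2024a) showed that such regions can also incorporate any predictor. Their method, Residual Intervals Inversion (RII), keeps its coverage however bad the predictor is, and its stated appeal is that a strong predictor gives a smaller region.

They give no bound on its size, which leaves the premise open. A predictor that may be wrong has to be checked on the test data. It can only help if checking it takes fewer labels than estimating the parameter from scratch.

We determine when this is the case:

- **On regular distributions, predictors help.** We construct a region of radius $O(\Delta+d^{1/4}/\sqrt n+d/n)$, where $\Delta$ is the unknown error of the predictor. Its radius is also $O(\sqrt{d/n})$ for every predictor. Its coverage needs only median-zero noise (Theorems 1 and 2).
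- **This radius is optimal up to a constant.** The term $d/n$, which is absent when the noise is known to be Gaussian, is necessary (Theorem 3).
- **In general, predictors are almost useless.** On one fixed distribution, an exact predictor improves on the predictor-free radius $\sqrt{d/n}$ by at most a factor $O(\sqrt{\log d})$, for every method and every sample size (Theorem 4).
- **RII does not achieve the available gain.** Its radius stays at least of order $\sqrt{d/n}$ on Gaussian data with an exact predictor (Proposition 2).

## 2 Related Work

Finite sample regions based on residual signs appear in Coudin and Dufour (2009) and Chernozhukov et al. (2009), and are related to regression depth (Rousseeuw and Hubert, 1999). Sign-Perturbed Sums (Csáji et al., 2015) requires symmetric noise, and Szentpéteri and Csáji (2024) bound its size. Guille-Escuret and Ndiaye (2024b) and Takatsu and Kuchibhotla (2025) also build regions around an arbitrary initial fit. We know of no published region that is valid for all median-zero noises and has a radius guarantee of smaller order than $\sqrt{d/n}$.

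For Gaussian noise, the radius $d^{1/4}/\sqrt n$ is classical, as is the idea of estimating the error of a preliminary fit by a quadratic statistic (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). We borrow this idea. Our difficulty is that the unknown noise law determines how a sign imbalance translates into a parameter error. Kania et al. (2026) study minimax testing with black-box predictions. Prediction-powered inference (Angelopoulos et al., 2023) uses predictions differently, to impute labels on unlabeled data.

The comparison between checking and learning also underlies verification of learning (Goldwasser et al., 2021), model falsification (Müller et al., 2025) and halfspace testing (Balcan et al., 2012; Chen et al., 2026). Distribution-free testing lower bounds may vary the input law, whereas Theorem 4 keeps it fixed. Its proof uses the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) applied to detection on lattices. Our contribution is to encode a path of length $L$ on a grid of order $L^2$ sites in a linear model with only $O(L)$ parameters.

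## 3 Problem Setting

We observe i.i.d. test points $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, from a law $P$ under which
$$Y=\theta_\star^\top X+\varepsilon .$$
We are also given a predictor $f:\mathbb R^d\to\mathbb R$, fixed before the test data are drawn. Nothing is known about its accuracy.

### 3.1 Assumptions

Coverage uses only the first assumption.

**Assumption 1 (Median zero).** Almost surely, $\mathbb P(\varepsilon\ge0\mid X)\ge\frac12$ and $\mathbb P(\varepsilon\le0\mid X)\ge\frac12$.

The other two are used only to bound sizes. Fix $K\ge1$, and let $\Sigma=\mathbb E XX^\top$ and $\|u\|_\Sigma^2=u^\top\Sigma u$.

**Assumption 2 (Regular inputs).** $\Sigma$ is invertible, and $\mathbb E\exp((u^\top X)^2/K^2)\le2$ whenever $\|u\|_\Sigma=1$.

**Assumption 3 (Regular noise).** Given $X$, the noise has a density that is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$.

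Standard Gaussian inputs and noise satisfy both with $K=3$.

### 3.2 Objectives

A possibly randomized region $\Theta$ is **valid** if $\mathbb P(\theta_\star\in\Theta)\ge1-\alpha$ for every $f$ and every pair $(P,\theta_\star)$ satisfying Assumption 1. RII also allows a tolerance $b<\frac12$ in place of $\frac12$. This enlarges the model, so our lower bounds apply to it too.

Assumption 1 does not fix the scale of the noise, so a general notion of size must be scale-free. We use
$$\rho(\theta)=\mathbb E\Big[\Big(\tfrac12-\min\{\mathbb P(Y\ge\theta^\top X\mid X),\ \mathbb P(Y\le\theta^\top X\mid X)\}\Big)_+\Big].$$
For continuous noise, $\rho(\theta)$ is the probability that $Y$ falls between $\theta_\star^\top X$ and $\theta^\top X$. Equivalently, $\frac12-\rho(\theta)$ is the largest average tolerance at which $\theta$ fits the model of RII. Under Assumptions 1–3, the Paley–Zygmund inequality gives $\rho(\theta)\asymp\min\{1,\|\theta-\theta_\star\|_\Sigma\}$.

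For continuous noise, we measure the error of the predictor by
$$\Delta^2=\mathbb E\big[(\mathbb P(Y\le f(X)\mid X)-\tfrac12)^2\big].$$
Under Assumption 3, $\Delta\le K\|f(X)-\theta_\star^\top X\|_{L^2}$.

## 4 Construction of Confidence Regions

### 4.1 A Baseline Without a Predictor

Call $\sigma\in\{\pm1\}^n$ **compatible** with $\theta$ if $\sigma_i(Y_i-\theta^\top X_i)\ge0$ for all $i$. Let $\sigma_i^\star=\operatorname{sign}(\varepsilon_i)$, breaking ties at random so that $\mathbb P(\sigma^\star_i=1\mid X_i)=\frac12$. Assumption 1 makes this possible. Then $\sigma^\star$ is compatible with $\theta_\star$, and is uniform on $\{\pm1\}^n$ given the $n\times d$ input matrix $\mathbf X$.

Let $q$ be the $(1-\alpha)$-quantile, given $\mathbf X$, of $\max_u\sum_i\sigma_i\operatorname{sign}(u^\top X_i)$ for uniform $\sigma$. Let $\Theta^0_\alpha$ be the set of $\theta$ having a compatible $\sigma$ for which this maximum is at most $q$. The following benchmark is a standard consequence of VC theory.

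**Proposition 1.** *The region $\Theta^0_\alpha$ is valid. Under Assumption 1, with probability at least $1-\beta$,*
$$\sup_{\theta\in\Theta^0_\alpha}\rho(\theta)\le C_{\alpha,\beta}\sqrt{d/n}.$$

### 4.2 Building the Confidence Region

Let $S_i=1$ if $Y_i\ge f(X_i)$, and $S_i=-1$ otherwise. Let $H$ be the orthogonal projector onto the column space of $\mathbf X$, and let $H^\circ$ be $H$ with its diagonal set to zero. Define
$$Q=S^\top H^\circ S,\qquad D(v)=\sum_iH_{ii}v_i^2,\qquad z=\sqrt{6/\alpha}.$$
Our region $\Theta_\alpha$ is the set of $\theta$ having a compatible $\sigma$ such that
$$\|H\sigma\|^2\le 2d/\alpha,\tag{1}$$
$$\|H(S-\sigma)\|^2\le 2Q+2D(S-\sigma)+14z\sqrt d+12z^2.\tag{2}$$

The vector $S-\sigma$ marks the test points that lie between the predictor and the candidate. For an accurate predictor, $Q$ is of order $\sqrt d$, although $\|HS\|^2$ is of order $d$. Constraint (2) then allows few such points. Since it counts them directly, coverage needs no bound on the noise density.

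**Theorem 1.** *Under Assumption 1, $\mathbb P(\theta_\star\in\Theta_\alpha\mid\mathbf X)\ge1-\alpha$ for all $n$, $d$ and $f$.*

### 4.3 Representation as a Mixed-Integer Feasible Set

Write $\sigma_i=2a_i-1$ with $a_i\in\{0,1\}$. On a bounded set of parameters and for $M$ large enough, compatibility reads
$$-M(1-a_i)\le Y_i-\theta^\top X_i\le Ma_i.$$
The term $D(S-\sigma)=2\sum_iH_{ii}(1-S_i\sigma_i)$ is affine in $a$. So $\Theta_\alpha$ uses $n$ binary variables, like RII, together with two convex quadratic constraints.

### 4.4 Size of $\Theta_\alpha$

Define
$$\psi(\Delta)=\min\Big\{\sqrt{\frac dn},\ \ \Delta+\frac{d^{1/4}}{\sqrt n}+\frac dn\Big\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta\in(0,1)$. There is $C=C(K,\alpha,\beta)$ such that, for $n\ge Cd$, each of the following holds with probability at least $1-\beta$.*

*(a) Under Assumption 3,*
$$\sup_{\theta\in\Theta_\alpha}\|\theta-\theta_\star\|_\Sigma\le C\,\psi(\Delta).$$

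*(b) If $\mathbb EX=0$ and the noise is independent of $X$, with any continuous distribution function,*
$$\sup_{\theta\in\Theta_\alpha}\rho(\theta)\le C\Big(\Delta+\frac{d^{1/4}}{\sqrt n}+\frac{d\log(en)}n\Big).$$

## 5 Limits of Arbitrary Predictors

### 5.1 Regular Distributions

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $\alpha\le\frac18$, $n\ge d$ and $\Delta_0\ge0$, and let $\Theta$ be any valid region, run with $f\equiv0$. For some $\theta_\star$ with $\|\theta_\star\|\le\Delta_0$, under independent standard Gaussian inputs and noise,*
$$\mathbb P\Big(\sup_{\theta\in\Theta}\|\theta-\theta_\star\|\ge c\,\psi(\Delta_0)\Big)\ge\frac14 .$$

The predictor here has error $\Delta\le\Delta_0$, so Theorem 2(a) is optimal for every predictor accuracy.

The term $d/n$ has a simple origin. A candidate at distance $r$ from an exact predictor becomes a true median once the roughly $nr$ points between the two are moved elsewhere. When $nr\ll d$, this change cannot be detected without knowing the direction of the candidate.

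### 5.2 General Distributions

Theorem 2(b) allows any continuous independent noise. Some condition on the inputs, however, is indispensable.

**Theorem 4.** *For every $d\ge3$ there is a law $P_0$ on $[-1,1]^d\times[-1,1]$ under which $Y$ is symmetric, continuous and independent of $X$, so that $\theta_\star=0$ and $f\equiv0$ is exact, with the following property. For every $n\ge d$ and every valid region $\Theta$ run with this predictor,*
$$P_0\Big(\sup_{\theta\in\Theta}\rho(\theta)\ge\frac1{14}\sqrt{\frac{d}{n\log_2d}}\Big)\ge1-\alpha-\frac1{2\log_2d}.$$
*This remains true if coverage is required only for laws with the same input distribution as $P_0$.*

The region may be designed specifically for $P_0$. By Proposition 1, ignoring the predictor matches this bound up to a factor $O(\sqrt{\log d})$.

We now describe the inputs. Let $L=2^k$ satisfy $3L\le d<6L$, and put $\ell=k+1$. Draw independently $J$ uniform on $\{0,\dots,L-1\}$ and $A$ uniform on $\{\pm1\}^d$. The coordinates of $X$ are randomly signed powers:
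$$X^{(j)}=A_j\,16^{\,j(J-L)},\qquad j=0,\dots,d-1.\tag{3}$$
A **path** is a strictly increasing map $F:\{0,\dots,L-1\}\to\{0,\dots,d-1\}$. The first lemma shows that a linear function can follow any path.

**Lemma 1.** *For every path $F$ and every $B\in\{\pm1\}^d$, there is $\theta\in\mathbb R^d$ such that $\operatorname{sign}(\theta^\top X)=A_{F(J)}B_{F(J)}$ for all values of $(J,A)$.*

To detect such a parameter, one must find out which coordinate matters for each value of $J$. The second lemma makes this hard. It uses the construction of Häggström and Mossel (1998) with a random starting point.

**Lemma 2.** *There is a random path $F$ such that, for an independent copy $F'$ and $Z=\#\{t:F(t)=F'(t)\}$,*
$$\mathbb E\Big(1+\frac1{16\ell^2}\Big)^Z\le1+\frac1{12\ell^2}.$$

## 6 Applications

### 6.1 Choosing the Test Size

Inverting the bounds gives the number of test labels needed to reach a small radius $r$.

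| Situation | Order of the test size |
|---|---|
| No predictor | $d/r^2$ |
| Regular distribution, $\Delta$ a small multiple of $r$ | $\sqrt d/r^2+d/r$ |
| Worst-case distribution, exact predictor | between $d/(r^2\log d)$ and $d/r^2$ |

On regular distributions, an accurate predictor therefore divides the number of labels by a factor of order $\min\{\sqrt d,1/r\}$, and no more.

### 6.2 Comparison with RII

RII keeps $\theta$ when $\theta^\top X_i$ lies between $Y_i$ and $f(X_i)$ for sufficiently many test points. For $\alpha<\frac12$, the required number is at most $n/2$.

**Proposition 2.** *Let $n\ge d$ and $\alpha<\frac12$. Take independent standard Gaussian inputs and noise, $\theta_\star=0$ and $f\equiv0$. With probability at least $1-C/d$, where $C$ is universal, the RII region contains a point of norm $\sqrt{d/n}/36$.*

On these data, the ratio of the radius of $\Theta_\alpha$ to that of RII tends to zero in probability as $d$ and $n/d$ grow.

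## 7 Conclusion

The value of an arbitrary predictor depends on the geometry of the inputs. On regular distributions it reduces the optimal radius from $\sqrt{d/n}$ to $\psi(\Delta)$. Under median-zero noise alone, no method can guarantee more than a logarithmic gain.

Two questions remain open. We do not know whether the factor $\sqrt{\log d}$ between Proposition 1 and Theorem 4 is necessary. We also give no polynomial-time algorithm for optimizing over $\Theta_\alpha$.

## Appendix A: Proofs

Write $P_n$ for the empirical measure. We use three standard facts about a class $\mathcal E$ of sets of VC dimension $O(d)$. Boolean combinations of a bounded number of halfspaces in $\mathbb R^{d+1}$ form such a class.

- **(V1)** For $N$ fixed points and uniform signs, $\mathbb E\sup_{E\in\mathcal E}|\sum_i\sigma_i\mathbf 1_E(x_i)|\le C\sqrt{dN}$ (Vershynin, 2018, proof of Theorem 8.3.23).
- **(V2)** For a fixed event $I$, $\mathbb E\sup_{E\in\mathcal E}|(P_n-P)(E\cap I)|\le C\sqrt{dP(I)/n}$. This follows from symmetrization, (V1) on the points in $I$, and Jensen's inequality.
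- **(V3)** With probability at least $1-\beta$, every $E\in\mathcal E$ satisfies $\frac12P(E)-C_\beta h'\le P_n(E)\le2P(E)+C_\beta h'$, where $h'=d\log(en)/n$ (Boucheron et al., 2005, Theorem 5.1).

For lower bounds we use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. We also use the following identity: if $P_\theta$ has density $p_\theta$ with respect to $P_0$, and $\theta,\theta'$ are independent draws from a prior, then
$$1+\chi^2\big(\mathbb E_\theta P_\theta^{\otimes n},P_0^{\otimes n}\big)=\mathbb E_{\theta,\theta'}\big(\mathbb E_0\,p_\theta p_{\theta'}\big)^n.\tag{4}$$

### A.1 Proposition 1

Validity follows by taking $\sigma=\sigma^\star$. By (V1) and Markov's inequality, $q\le C\sqrt{nd}/\alpha$. For $u=\theta-\theta_\star$, let
$$g_\theta(x,y)=\mathbf 1_{u^\top x>0}\big(\tfrac12-\mathbf 1_{y\ge\theta^\top x}\big)+\mathbf 1_{u^\top x<0}\big(\tfrac12-\mathbf 1_{y\le\theta^\top x}\big).$$
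Assumption 1 gives $\rho(\theta)=Pg_\theta$. If $\sigma$ is compatible with $\theta$, then $g_\theta(X_i,Y_i)\le\frac12\sigma_i\operatorname{sign}(-u^\top X_i)$. Hence every $\theta\in\Theta_\alpha^0$ satisfies
$$\rho(\theta)\le\frac q{2n}+\sup_{\theta'}|(P_n-P)g_{\theta'}|.$$
Conclude by (V2) and Markov's inequality. ∎

### A.2 Theorem 1

Condition on $\mathbf X$. Write $\sigma=\sigma^\star$, $v=S-\sigma$ and $m=\mathbb Ev=\mathbb ES\in[-1,1]^n$. The pairs $(S_i,\sigma_i)$ are independent, and $\sum_{i,j}H_{ij}^2=\operatorname{tr}H\le d$.

Since $\mathbb E\|H\sigma\|^2\le d$, constraint (1) fails with probability at most $\alpha/2$.

Expanding $S=\sigma+v$ gives
$$Q=T+\|Hv\|^2-D(v),\qquad T=\sigma^\top H^\circ(\sigma+2v).\tag{5}$$
Let $\xi=2(S-m)-\sigma$, so that $\sigma+2v=\xi+2m$. Its entries are centered, with $\mathbb E\xi_i^2\le9$. Then
$$T=N+2\sigma^\top Hm,\qquad N=\sigma^\top H^\circ\xi-2\sum_iH_{ii}m_i\sigma_i.\tag{6}$$
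By independence,
$$\mathbb E(\sigma^\top H^\circ\xi)^2=\sum_{i\ne j}H_{ij}^2\big(\mathbb E\xi_j^2+\mathbb E[\sigma_i\xi_i]\,\mathbb E[\sigma_j\xi_j]\big)\le18d.$$
The other term of $N$ has second moment at most $4d$, so $\mathbb EN^2\le49d$.

By Chebyshev's inequality, each of the following fails with probability at most $z^{-2}=\alpha/6$:
$$|N|\le7z\sqrt d,\qquad|\sigma^\top Hm|\le z\|Hm\|,\qquad\|Hm\|\le\|Hv\|+2z.$$
For the third, assume $Hm\neq0$ and put $e=Hm/\|Hm\|$. Then $\|Hv\|\ge\|Hm\|+e^\top(v-m)$, and the last term has variance at most $4$.

When all three hold,
$$-T\le7z\sqrt d+2z\|Hv\|+4z^2\le7z\sqrt d+\tfrac12\|Hv\|^2+6z^2.$$
Substituting in (5) gives (2). ∎

### A.3 Theorem 2

By a linear change of coordinates, assume $\Sigma=I$. Constants $c,C$ depend only on $(K,\alpha,\beta)$. Below, "with high probability" means with probability at least $1-\beta/20$, and we intersect fewer than twenty such events. Set
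$$h=\frac{d+\log n}n,\qquad r=\Delta+\frac{d^{1/4}}{\sqrt n}+h.$$
Note that $h\le d/n+n^{-1/2}\le2\sqrt{d/n}$.

**Step 1: the inputs.** Let $\omega_i=\omega(\varepsilon_i)\in[0,1]$ satisfy $\mathbb E[\omega_i\mid X_i]\le\mu$. For a unit vector $u$, convexity and Assumption 2 give
$$\mathbb Ee^{\omega_i(u^\top X_i)^2/K^2}\le1+\mathbb E\big[\omega_i\big(e^{(u^\top X_i)^2/K^2}-1\big)\big]\le e^\mu.$$
A Chernoff bound on a $\frac14$-net of the sphere, of size $9^d$, shows that with high probability
$$\Big\|\sum_i\omega_iX_iX_i^\top\Big\|\le C(n\mu+d).\tag{7}$$
In particular, $\|\mathbf Xu\|^2\le Cn\|u\|^2$ for all $u$. The same net and a union bound over $i$ give $\max_i\|X_i\|^2\le Cnh$.

By Paley–Zygmund, $\mathbb P(|u^\top X|\ge\|u\|/2)\ge c$. So (V2) and $n\ge Cd$ give $\|\mathbf Xu\|^2\ge cn\|u\|^2$ for all $u$, with high probability. Hence $\max_iH_{ii}\le Ch$.

**Step 2: consequences of the constraints.** Let $v=S-\sigma^\star$ and $m=\mathbb E[v\mid\mathbf X]$, so that $\mathbb E\|m\|^2=4n\Delta^2$. Given $X_i$, the variable $v_i$ takes values either in $\{0,2\}$ or in $\{0,-2\}$. Therefore $\mathbb E[v_i^2\mid\mathbf X]=2|m_i|$. On the event $\max_iH_{ii}\le Ch$,
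$$\mathbb E[D(v)\mid\mathbf X]\le Ch\sum_i|m_i|\le C(nh^2+\|m\|^2),$$
$$\mathbb E[\|Hv\|^2\mid\mathbf X]\le\|m\|^2+\mathbb E[D(v)\mid\mathbf X].$$
So $\|m\|^2$, $D(v)$ and $\|Hv\|^2$ are at most $Cnr^2$ with high probability. By (6), also $|T|\le C(\sqrt d+\|m\|)\le Cnr^2$. Then (5) gives $Q\le Cnr^2$. Finally, $\|H\sigma^\star\|^2\le Cd$ with high probability.

Take any $\theta=\theta_\star+u\in\Theta_\alpha$ with $u\neq0$, and a compatible $\sigma$ satisfying (1) and (2). Put $w=\sigma^\star-\sigma$, so that $S-\sigma=v+w$. Using $D(v+w)\le2D(v)+2D(w)$, the two constraints yield
$$\|Hw\|^2\le Cd,\qquad\|Hw\|^2\le Cnr^2+Ch\|w\|^2.\tag{8}$$

Compatibility implies $w_iu^\top X_i\ge0$. It also implies that $|w_i|=2$ when $\varepsilon_i$ is strictly between $0$ and $u^\top X_i$, and that $w_i=0$ when $\varepsilon_i$ is outside the closed interval. Since $\mathbf Xu$ is in the range of $H$,
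$$\|Hw\|\ge\frac{w^\top\mathbf Xu}{\|\mathbf Xu\|}\ge\frac c{\sqrt n\,\|u\|}\sum_i|w_i|\,|u^\top X_i|.\tag{9}$$

**Step 3: part (a).** Let $E_u=\{\operatorname{sign}(\varepsilon)u^\top X\ge\|u\|/2\}$ and $I_t=\{|\varepsilon|\le t\}$. Assumption 3 gives $P(I_t)\le2Kt$, and $P(E_u\cap I_t)\ge ct$ for $t\le1/K$.

Let $\Gamma(t)=\sup_u|(P_n-P)(E_u\cap I_t)|$. By (V2), $\mathbb E\Gamma(t)\le C\sqrt{ht}$. For $t_j=2^jh$,
$$\mathbb E\sum_{j\ge0}\frac{\Gamma(t_j)}{h^{1/4}t_j^{3/4}}\le C\sum_{j\ge0}2^{-j/4}\le C.$$
So, with high probability, $P_n(E_u\cap I_{t_j})\ge ct_j$ for all $u$ and all $t_j\in[Ch,1/K]$.

The claim is immediate if $\|u\|\le Ch$. Otherwise, let $a=\min\{\|u\|,1/K\}$ and choose $t_j\in(a/8,a/4]$. Every point of $E_u\cap I_{t_j}$ contributes at least $\|u\|$ to the sum in (9). Hence
$$\|Hw\|^2\ge c_1n\min\{\|u\|^2,1\}.\tag{10}$$
The first bound in (8) and $n\ge Cd$ now give $\|u\|\le C\sqrt{d/n}\le1$.

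For the other bound, fix a constant $\Lambda\ge1$. Put $t=\Lambda h$ and $\omega_i=\min\{1,t^2/\varepsilon_i^2\}$. Then $\mathbb E[\omega_i\mid X_i]\le4Kt$, and
$$\mathbf 1\{w_i\ne0\}\le\mathbf 1\{|\varepsilon_i|\le|u^\top X_i|\}\le\omega_i\big(1+(u^\top X_i)^2/t^2\big).$$
Markov's inequality for $\sum_i\omega_i$, together with (7), gives $\|w\|^2\le Cn(t+\|u\|^2/t)$ for all $u$, with high probability. Combining this with (8) and (10),
$$c_1\|u\|^2\le Cr^2+C_1\Lambda h^2+C_1\|u\|^2/\Lambda,$$
where $C_1$ does not depend on $\Lambda$. Taking $\Lambda=\max\{1,2C_1/c_1\}$ gives $\|u\|\le Cr$.

**Step 4: part (b).** Since $\mathbb EX=0$, we have $\mathbb E(u^\top X)_+=\frac12\mathbb E|u^\top X|\ge c\|u\|$. Paley–Zygmund gives $c_0\in(0,1)$ with $\mathbb P(u^\top X\ge c_0\|u\|)\ge c_0$ for all $u$.

Let $G(t)$ be the probability that $\varepsilon$ is between $0$ and $t$, so that $\rho(\theta)=\mathbb EG(u^\top X)$. Let $\rho_1$ be the part of this expectation coming from $\{|u^\top X|\ge c_0\|u\|\}$. Since $G$ is monotone on each half-line,
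$$\rho_1\ge c_0\max\{G(c_0\|u\|),G(-c_0\|u\|)\}\ge c_0(\rho(\theta)-\rho_1).$$
Thus $\rho_1\ge c_0\rho(\theta)/2$.

If $\rho(\theta)\le Ch'$, we are done. Otherwise, (V3) and (9) give $\|Hw\|\ge c\sqrt n\,\rho(\theta)$, and (V3) gives $\|w\|^2\le Cn\rho(\theta)$. Then (8) reads $\rho(\theta)^2\le Cr^2+Ch\rho(\theta)$, so $\rho(\theta)\le Cr$. Since $h\le h'$, this proves (b). ∎

### A.4 Theorem 3

It suffices to prove the bound separately for $\min\{\Delta_0,\sqrt{d/n}\}$, for $d^{1/4}/\sqrt n$ and for $d/n$. The first two arguments are classical; for the second, see Ingster et al. (2010).

**The first term.** Let $\delta=\frac1{10}\min\{\Delta_0,\sqrt{d/n}\}$. Draw $\theta_\star$ uniformly from $\{\pm\delta/\sqrt d\}^d$, then the data, and then $\theta'$ from the posterior. Validity gives $\mathbb P(\theta'\in\Theta)\ge\frac78$.

Flipping one coordinate of $\theta_\star$ changes the law of the data by $2n\delta^2/d\le\frac1{50}$ in Kullback–Leibler divergence, hence by at most $\frac1{10}$ in total variation. So each coordinate of $\theta'$ is wrong with probability at least $0.45$. It follows that, with probability at least $\frac7{18}$, a tenth or more of the coordinates are wrong. In that case $\|\theta'-\theta_\star\|\ge2\delta/\sqrt{10}$. Since $\frac7{18}-\frac18>\frac14$, some value of $\theta_\star$ satisfies the claim.

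For the other two terms, take $\theta_\star=0$ and call this Gaussian law $P_0$. For each unit vector $u$, we construct a law $P_u$ satisfying Assumption 1 with parameter $ru$. Under $P_u$, the event $\sup_{\theta\in\Theta}\|\theta\|\ge r$ has probability at least $\frac78$. So it suffices to show $\mathrm{TV}(\mathbb E_uP_u^{\otimes n},P_0^{\otimes n})\le\frac12$ for uniform $u$. Write $\gamma=u^\top u'$ for two independent draws.

**The second term.** Let $r=d^{1/4}/(4\sqrt n)$. Under $P_u$, let $X$ be standard Gaussian and $Y=ru^\top X+\mathcal N(0,1-r^2)$. Mehler's formula gives $\mathbb E_0p_up_{u'}=(1-r^2\gamma)^{-1}$.

We have $(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le\frac12$, and $\mathbb Ee^{s\gamma}\le e^{s^2/(2d)}$. So (4) gives
$$1+\chi^2\le\exp\big(n^2r^4/(2d)+nr^4\big)\le e^{3/512}.$$

**The third term.** We may assume $d\ge2$, since otherwise the second term is at least as large. Let $r=d/(32n)$.

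Under $P_u$, draw $Y\sim\mathcal N(0,1)$, and then draw $X$ from the standard Gaussian conditioned on $|ru^\top X|<|Y|$. The sign of $Y$ is independent of $X$ and equals the sign of $Y-ru^\top X$. So Assumption 1 holds with parameter $ru$.

The labels have the same law under $P_0$ and $P_u$, so we condition on them. Fix a label $y\ne0$. Let $G,G'$ be standard Gaussians with correlation $\gamma$, and let $p=p(y)=\mathbb P(r|G|<|y|)$. The inner product of the two conditional likelihood ratios is
$$k_y(\gamma)=\mathbb P(r|G|<|y|,\ r|G'|<|y|)/p^2 .$$
We bound it in two ways.

- Given $G$, the variable $G'$ is Gaussian with variance $1-\gamma^2$. A centered interval is most likely when the mean is zero, so $k_y(\gamma)\le(1-\gamma^2)^{-1/2}$.
- The indicator is even, so its Hermite expansion has no linear term. Hence $k_y(\gamma)\le1+\gamma^2(1-p)/p\le(1-\gamma^2)^{-(1-p)/p}$.

Use the first bound when $p\le\frac23$ and the second otherwise. This gives $k_y(\gamma)\le(1-\gamma^2)^{-3(1-p)/2}$. Given the labels, therefore,
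$$1+\chi^2\le\mathbb E_\gamma(1-\gamma^2)^{-W},\qquad W=\tfrac32\sum_i(1-p(Y_i)).$$

Let $a=(d-1)/2$ and $W_0=a/2$, so that $W_0\ge d/8$. Since $\gamma^2\sim\mathrm{Beta}(\frac12,a)$,
$$\mathbb E(1-\gamma^2)^{-W_0}=\frac{\mathrm B(\frac12,a/2)}{\mathrm B(\frac12,a)}\le2.$$
The inequality holds because $a\,\mathrm B(\frac12,a)=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+\frac12)$ increases with $a$.

For $W\le W_0$, Jensen's inequality gives $\chi^2\le2^{W/W_0}-1\le W/W_0$. So the conditional total variation is at most $\sqrt{W/W_0}$, which also holds trivially for $W>W_0$. Finally,
$$\mathbb EW=\tfrac32n\cdot\tfrac2\pi\arctan r\le nr\le W_0/4.$$
Averaging over the labels gives $\mathrm{TV}\le\frac12$. ∎

### A.5 Lemma 1

Let $\gamma_j=\#\{t:F(t)<j\}-\frac12$, and set
$$\theta^{(j)}=B_j\,16^{\,jL-\gamma_1-\dots-\gamma_j}.$$
By (3), the ratio of $|\theta^{(j)}X^{(j)}|$ to $|\theta^{(j-1)}X^{(j-1)}|$ is $16^{J-\gamma_j}$.

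If $j\le F(J)$, then $\gamma_j\le J-\frac12$ and the ratio is at least $4$. If $j>F(J)$, then $\gamma_j\ge J+\frac12$ and the ratio is at most $\frac14$. So the term of index $F(J)$ is the largest in absolute value. The others add up to at most $2\sum_{i\ge1}4^{-i}=\frac23$ of it, so it determines the sign. ∎

### A.6 Lemma 2

Let $U$ and $(U_{m,a})_{m,a\ge0}$ be independent and uniform on $[0,1)$. Define
$$F(t)=t+\Big\lfloor LU+\frac1\ell\sum_{m=0}^k\sum_{s=0}^{t-1}U_{m,\lfloor s/2^m\rfloor}\Big\rfloor.$$
This map is strictly increasing and $F(t)\le L+2t<3L$, so it is a path. Conditioning on everything except $U$ gives $\mathbb P(F(t)=j)\le1/L$.

Let $t<t'$. Any $2^{m+1}-1$ consecutive integers contain a block $\{a2^m,\dots,(a+1)2^m-1\}$. So $\{t,\dots,t'-1\}$ contains such a block with $2^m>(t'-t)/4$. The variable $U_{m,a}$ does not affect $F(0),\dots,F(t)$, and it enters the floor in $F(t')$ with coefficient $2^m/\ell$. Conditioning on all other variables gives
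$$\mathbb P\big(F(t')=j\mid F(0),\dots,F(t)\big)\le\frac{4\ell}{t'-t}.$$

Now condition on $F'$. For $t_1<\dots<t_p$, the probability that $F$ and $F'$ agree at all these points is at most
$$\frac1L\prod_{i=1}^{p-1}\frac{4\ell}{t_{i+1}-t_i}.$$
Since $\sum_{g=1}^{L-1}1/g\le\ell$, summing over $t_1$ and the gaps gives $\mathbb E\binom Zp\le(4\ell^2)^{p-1}$. For $\tau=1/(16\ell^2)$, we obtain
$$\mathbb E(1+\tau)^Z\le1+\sum_{p\ge1}\tau^p(4\ell^2)^{p-1}=1+\frac{4\tau}3.\qquad∎$$

### A.7 Theorem 4

The choice of $L$ gives $L>d/6$ and $\ell\le\log_2d\le2.6\,\ell$.

**The law $P_0$.** For each pair $(F,B)$, fix the parameter given by Lemma 1. There are finitely many such parameters and finitely many inputs. So all values $|\theta^\top X|$ lie in an interval $[a_-,a_+]$ with $a_->0$.

Let $\delta=1/(100d^2)$, and choose an odd integer $M$ with $(a_-/a_+)^{1/M}\ge1-\delta$. Under $P_0$, the input follows (3) and $Y=V^M$, where $V$ is uniform on $[-1,1]$ and independent of $X$. This law depends only on $d$.

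**The alternatives.** Given $n\ge d$, let
$$\lambda=\sqrt{\frac L{8n\ell}}<\frac12.$$
Multiply all the parameters by $\lambda^M/a_+$, and call the resulting finite set $\mathcal T$. For $\theta\in\mathcal T$, let $g_\theta=(\theta^\top X)^{1/M}$ be the real root. It has sign $A_{F(J)}B_{F(J)}$, and $(1-\delta)\lambda\le|g_\theta|\le\lambda$. Under $P_0$,
$$\rho(\theta)=\tfrac12\mathbb E|g_\theta|\ge(1-\delta)\sqrt{\frac d{192\,n\log_2d}}\ge\frac1{14}\sqrt{\frac d{n\log_2d}}.\tag{11}$$

Let $P_\theta$ have the following density with respect to $P_0$:
$$p_\theta=1+\frac{g_\theta}{1-\lambda}\operatorname{sign}(V)\,\mathbf 1\{|V|>\lambda\}.$$
This density is positive and leaves the law of $X$ unchanged. Moreover,
$$P_\theta(Y>\theta^\top X\mid X)=P_\theta(V>g_\theta\mid X)=\frac{1-g_\theta}2+\frac{g_\theta}2=\frac12.$$
So $P_\theta$ satisfies Assumption 1 with parameter $\theta$. A valid region therefore meets $\mathcal T$ with probability at least $1-\alpha$ under every $P_\theta$.

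**Indistinguishability.** Draw $F$ from Lemma 2 and, independently, $B$ uniformly. For two independent draws, the correlation of the signs of $g_\theta$ and $g_{\theta'}$ is
$$R=\frac1L\sum_{t:\,F(t)=F'(t)}B_{F(t)}B'_{F(t)}.$$
Let $\kappa=\lambda^2/(1-\lambda)$, so that $n\kappa\le L/(4\ell)$. Then
$$\mathbb E_0\,p_\theta p_{\theta'}=1+\frac{\mathbb E\,g_\theta g_{\theta'}}{1-\lambda}\le e^{\kappa(R+2\delta)}.$$

Paths are injective. Given $F$ and $F'$, the variable $LR$ is thus a sum of $Z$ independent uniform signs. We also have $2\delta n\kappa\le1/(600\ell^2)$, and $\cosh x\le1+x^2$ on $[0,1]$. So (4) and Lemma 2 give
$$1+\chi^2\le e^{2\delta n\kappa}\,\mathbb E\cosh\Big(\frac{n\kappa}L\Big)^Z\le e^{1/(600\ell^2)}\Big(1+\frac1{12\ell^2}\Big)\le1+\frac1{9\ell^2}.$$

The total variation is at most $1/(6\ell)\le1/(2\log_2d)$. So, under $P_0$, the region meets $\mathcal T$ with probability at least $1-\alpha-1/(2\log_2d)$. Together with (11), this proves the theorem. ∎

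### A.8 Proposition 2

Let $s=\sqrt{d/n}\le1$. The vectors $\tilde X_i=\operatorname{sign}(Y_i)X_i$ are independent standard Gaussians, independent of the $|Y_i|$. Let $\bar X$ be their mean, and $e=\bar X/\|\bar X\|$.

The centered vectors $\tilde X_i-\bar X$ are independent of $\bar X$. Take an independent $\zeta\sim\mathcal N(0,1/n)$. Then $G_i=e^\top(\tilde X_i-\bar X)+\zeta$ are i.i.d. standard Gaussians, independent of the $|Y_i|$, and
$$e^\top\tilde X_i=G_i+\mu,\qquad\mu=\|\bar X\|-\zeta.$$
By Chebyshev's inequality, $\mu\in[s/2,2s]$ with probability at least $1-C/d$.

On this event, RII counts point $i$ for $\theta=se/36$ whenever
$$G_i\ge-s/2\quad\text{and}\quad s(|G_i|+2)/36\le|Y_i|.$$
These conditions define i.i.d. events of probability at least $\frac12+\frac s6-\frac s{12}$. By Hoeffding's inequality, at least $n/2$ of them occur with probability at least $1-e^{-d/72}$. ∎
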